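\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\remark}{\medskip\noindent{\bf Remark: }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Maj}{\mathrm{Maj}}

\title{Declare, Then Average:\\ The Equity--Accuracy Frontier of Test Retaking\\ with Exponential-Family Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some college applicants can afford to take a standardized test many times, and others only once. Kannan, Niu, Roth and Vohra compared two ways of reporting the resulting scores, for two student types and a pass/fail test. We optimize over \emph{all} admissions mechanisms. Abilities have an arbitrary distribution, and scores come from a one-parameter exponential family, such as the Gaussian or Rasch model. Each student knows her ability and has a private budget of free sittings that is independent of it.

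One simple policy dominates. A student declares in advance how many times she will sit the test, and is admitted if her average clears a cutoff for that number. For every mechanism, some rule of this form admits the same number of students from each budget group, and so has the same average disparity between equally able students. In \emph{every} group, its admitted class is at least as able in the sense of first-order stochastic dominance. If students see their own ability only with Gaussian noise, some such rule matches each group's admission rate with at least as high a mean ability.

For students who know their ability we prove three more results. The most accurate outcome is an equilibrium, so the college need not commit to its cutoffs. Unless it admits everyone or no one, this outcome can be exactly equitable only if the test has two possible scores and nobody can sit it more than twice. Finally, with two types and budgets up to $k$, the best policy without a declaration earns, in the worst case, a $\Theta(1/\sqrt{\log k})$ fraction of the optimal payoff.
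\end{abstract}

\section{Introduction}
A standardized test measures ability with noise, so a second sitting tells a college something that the first did not. It also gives the applicant a second chance, and wealthier applicants are more likely to take it \cite{VC03}. A college would like to use the additional information without rewarding the ability to pay for it. Two policies are common:
\begin{enumerate}
\item ``Report Max'': only the applicant's best score is used.
\item ``Report All'': the applicant submits the score from every sitting.
\end{enumerate}

Kannan, Niu, Roth and Vohra \cite{KNRV} compared these policies in equilibrium, for High and Low type students and a pass/fail test. When High types are scarce, they found that ``Report All'' is both more accurate and more equitable. With at most two sittings, its nontrivial equilibrium outcome depends on the first score alone, so resources confer no advantage.

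Their motivating question was broader: what can policy do about error rates when access to testing is unequal? There are many policies beyond these two. A college could average the scores, penalize retakes, run lotteries, or question applicants between sittings. In this paper we ask which combinations of equity and accuracy any such scheme can achieve, and which policy achieves them.

\subsection{Our Model and Results}
A student has an ability $\theta$, drawn from a distribution $\pi$ on an interval $\Theta\subseteq\R$. Given $\theta$, her scores $X_1,X_2,\dots$ are independent, each with density
\[
e^{\theta x-A(\theta)}
\]
with respect to a $\sigma$-finite measure $\mu$ on $\R$ that is not concentrated at one point. This covers ability plus Gaussian noise, and the number of correct answers in the Rasch model. With two types it covers any informative test whose score distributions are mutually absolutely continuous, once each score is recoded as its log-likelihood ratio.

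There are $m\ge2$ categories of students. Category $j$ has population share $w_j>0$ and can take up to $k_j$ tests at no cost, where $1=k_1<\dots<k_m=k$. Category is independent of ability. A student knows her category and, until Section~\ref{sec:general}, her ability. The College observes neither.

Students maximize their probability of admission. The College receives $v(\theta)$ for each student it admits, where $v$ is nondecreasing and integrable. By \emph{accuracy} we mean its expected payoff. In Sections~\ref{sec:eq} and~\ref{sec:comp} we assume that there is a bar $\theta_0\in\Theta$ with $\pi(\{\theta_0\})=0$, such that $v>0$ above $\theta_0$ and $v<0$ below it. We call the students on the two sides \emph{qualified} and \emph{unqualified}, and assume that both have positive mass.

The model of \cite{KNRV} is the following special case, with $m=2$. A fraction $p$ of students are High types ($v=1$) and the rest are Low types ($v=-1$). High types pass the test with probability $\alpha>1/2$, and Low types with probability $1-\alpha$. We call this the \emph{pass/fail model}.

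We study a policy that we call ``Declare''. Before seeing any score, a student announces how many times she will sit the test. Her record is void unless she completes those sittings. She is admitted if her average clears a cutoff that depends on the number she announced. Our results are as follows.
\begin{enumerate}
\item \textbf{``Declare'' dominates every mechanism, category by category} (Theorem~\ref{th:main}). Any mechanism can be replaced by a ``Declare'' rule that has the same admission rate in each category, and whose admitted students in each category are at least as able in the sense of first-order stochastic dominance. We measure inequity by the average gap in admission probability between equally able students of two categories. The admission rates determine these gaps, so ``Declare'' rules trace out the whole equity--accuracy frontier.

\item \textbf{The most accurate outcome needs no commitment to cutoffs} (Theorem~\ref{th:eq}). It is an equilibrium outcome when the College simply best responds to the declaration and the scores.

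\item \textbf{Exact equity and optimal accuracy are compatible only in the baseline case of \cite{KNRV}} (Theorem~\ref{th:align}). Apart from admitting everyone or no one, they require a test with two possible scores and $k=2$. Half of the equity guarantee survives more widely. In the two-category pass/fail model with $1-\alpha<p<1/2$, our optimal equilibria equalize false positive rates for every $k$ (Corollary~\ref{cor:fp}).

\item \textbf{The declaration is needed} (Theorems~\ref{th:strict} and~\ref{th:gap}). With Gaussian scores and abilities unbounded below, any policy without one lies strictly inside the frontier, provided that $v$ is strictly increasing and the admission rates are interior and not all equal. With two types, the best such policy earns a $\Theta(1/\sqrt{\log k})$ fraction of the optimal payoff in the worst case. These limits apply to every equilibrium of ``Report All''.

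\item \textbf{Students need not know their ability} (Theorem~\ref{th:general}). If they observe it with Gaussian noise, the first result holds with mean ability in place of stochastic dominance.
\end{enumerate}

The declaration matters because it forces a choice. A student who decides as she goes can keep a lucky first score and try to repair an unlucky one, which helps her whatever her ability. A student who decides beforehand must choose between a noisy measurement and a precise one, and it is the able students who gain from precision.

\subsection{Related Work}
The closest work is \cite{KNRV}, whose model we extend. Ling, Sen and Ziani \cite{LSZ26} study retaking with continuous scores, costly effort and two test sections. They compare specific aggregation rules, derive the best additive correction for the number of attempts, and evaluate these rules by simulation. We leave out effort, but optimize over all mechanisms. Work on test-optional admissions \cite{GLM20,LG21,DFK23} concerns whether a score is submitted at all. Our measure of inequity is an average violation of equalized odds \cite{HPS16}.

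Our statistical tool, Lemma~\ref{lem:cross}, is the classical monotone likelihood ratio argument of Karlin and Rubin \cite{KR56}. It settles the case of a single category. With several categories, changing the test for one of them changes the options of every richer one, and Theorem~\ref{th:main} has to improve all of them together.

Hancart \cite{Han22} characterizes optimal menus of tests for an agent who knows her type and wants to be accepted. There, all types can take the same tests. Gan and Li \cite{GL26} study an agent who privately knows which technologies, including experiments, she can access, but who has no private information about payoffs. Our students have both kinds of private information. Ben-Porath, Dekel and Lipman \cite{BDL26} give a general framework for mechanisms with stochastic evidence. That commitment may have no value is a theme of the literature on evidence \cite{GR04,HKP17}, and the zero-sum argument in Theorem~\ref{th:eq} follows this line, in particular \cite{Han22}. Our declaration resembles a pre-analysis plan. Kasy and Spiess \cite{KS22} show that such plans help when an analyst has private information and can report selectively.

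Two further ideas are borrowed. Theorem~\ref{th:gap} uses the conditional rejection probability of M\"uller and Sch\"afer \cite{MS04} to let a test stop early. Lemma~\ref{lem:env} combines an envelope argument \cite{MS02} with the calculation behind Tweedie's formula \cite{Efr11}.

\section{Declaring the Number of Tests}\label{sec:declare}

\subsection{Mechanisms and Cutoff Tests}
An \emph{$n$-test} is a measurable function $\varphi$ from the first $n$ scores to $[0,1]$, interpreted as a probability of admission. It is also an $n'$-test for every $n'>n$. A student of ability $\theta$ passes it with probability $\beta_\varphi(\theta)=\E_\theta[\varphi]$. All abilities give the same null sets of scores, so ``almost everywhere'' (a.e.) is unambiguous.

Consider any admissions procedure. It may involve messages, lotteries, adaptive retaking and selective reporting. Fix the College's behavior, whether it comes from commitment or from an equilibrium. A complete plan for a student that uses at most $n$ sittings then determines an $n$-test, namely her probability of admission given the scores that she would obtain. Categories are not observed, so a richer student can follow any plan of a poorer one.

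We therefore define a \emph{mechanism} to be a sequence of nonempty menus $M_1\subseteq\dots\subseteq M_m$, where $M_j$ is a set of $k_j$-tests. Students choose optimally. The admission probabilities and \emph{admission rates} are
\[
U_j(\theta)=\sup_{\varphi\in M_j}\beta_\varphi(\theta),\qquad r_j=\int U_j\,d\pi .
\]
The College's payoff is $\sum_j w_j\int vU_j\,d\pi$, and $\OPT$ denotes its supremum over mechanisms.

Since $U_1\le\dots\le U_m$, we have
\begin{equation}\label{eq:gap}
\int|U_j-U_i|\,d\pi=r_j-r_i\qquad(i<j).
\end{equation}
This is our measure of inequity between two categories. With two types, it is $p$ times the gap in false negative rates plus $1-p$ times the gap in false positive rates. A mechanism is \emph{exactly equitable} if $r_1=r_m$. By \eqref{eq:gap}, this says that admission is independent of category given ability.

A \emph{cutoff $n$-test} depends only on the total $y=x_1+\dots+x_n$, or equivalently on the average. It equals $1$ if $y>c$, equals $0$ if $y<c$, and equals a constant if $y=c$, for some $c\in[-\infty,\infty]$. Cutoff $n$-tests are totally ordered pointwise. Under any distribution of scores, there is one with any prescribed probability of passing.

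A \emph{``Declare'' rule} consists of a cutoff $k_j$-test $\psi_j$ for each $j$, with menus $M_j=\{\psi_1,\dots,\psi_j\}$. A student who announces $k_j$ sittings is said to be on \emph{track} $j$.

\begin{lemma}\label{lem:cross}
Let $\psi$ be a cutoff $n$-test with cutoff $c$. Let $U=\sup_{\varphi\in M}\beta_\varphi$ for a nonempty set $M$ of $n$-tests, and let $\theta<\theta'$.
\begin{enumerate}
\item[(i)] If $\beta_\psi(\theta)\ge U(\theta)$, then $\beta_\psi(\theta')\ge U(\theta')$.
\item[(ii)] If $\beta_\psi(\theta)>U(\theta)$, then $\beta_\psi(\theta')>U(\theta')$.
\item[(iii)] If $c$ is finite and an $n$-test $\varphi$ has $\beta_\varphi(\theta)\le\beta_\psi(\theta)$ and $\beta_\varphi(\theta')\ge\beta_\psi(\theta')$, then $\varphi=\psi$ a.e.\ on $\{y\ne c\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The likelihood ratio of $\theta'$ to $\theta$ is a positive, strictly increasing function $\ell(y)$. For finite $c$ and any $n$-test $\varphi$,
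\[
\big[\beta_\psi(\theta')-\beta_\varphi(\theta')\big]-\ell(c)\big[\beta_\psi(\theta)-\beta_\varphi(\theta)\big]
=\E_\theta\big[(\psi-\varphi)(\ell(y)-\ell(c))\big],
\]
and the integrand on the right is nonnegative. This gives (iii), and it gives (i) for finite $c$. If $\psi\equiv1$, then (i) is trivial. If $\psi\equiv0$, its hypothesis forces every $\varphi\in M$ to vanish a.e.

For (ii), take a cutoff $n$-test $\psi'$ with $\beta_{\psi'}(\theta)=U(\theta)$. Then $\psi'\le\psi$, and the two are not equal a.e. Using (i), $\beta_\psi(\theta')>\beta_{\psi'}(\theta')\ge U(\theta')$.
\end{proof}

We will often use the following consequence of (i) and (ii):
\begin{equation}\label{eq:pivot}
\beta_\psi(\theta_0)=U(\theta_0)\quad\Longrightarrow\quad \beta_\psi\le U\text{ below }\theta_0\ \text{ and }\ \beta_\psi\ge U\text{ above }\theta_0 .
\end{equation}

\subsection{The Frontier}

\begin{theorem}[Dominance of ``Declare'']\label{th:main}
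Let $0\le r_1\le\dots\le r_m\le1$. There is a ``Declare'' rule with these admission rates whose admission probabilities $V_j$ have the following property. For every mechanism with the same rates, every category $j$, and every nondecreasing integrable $v$,
\[
\int vV_j\,d\pi\ \ge\ \int vU_j\,d\pi .
\]
\end{theorem}
\begin{proof}
We choose the cutoffs from the poorest category upwards. Put $V_0=0$ and $r_0=0$. Suppose that $\psi_1,\dots,\psi_{j-1}$ have been chosen, with $\int V_{j-1}\,d\pi=r_{j-1}$. For $t\in[0,1]$ let $\psi^t$ be a cutoff $k_j$-test with $\int\beta_{\psi^t}\,d\pi=t$. These tests increase pointwise with $t$, so the function
\[
t\mapsto\int\max\{V_{j-1},\beta_{\psi^t}\}\,d\pi
\]
is $1$-Lipschitz. It runs from $r_{j-1}$ to $1$. Choose $t$ at which it equals $r_j$, and set $\psi_j=\psi^t$ and $V_j=\max\{V_{j-1},\beta_{\psi_j}\}$. This defines a ``Declare'' rule with the required rates.

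Now take any mechanism with these rates, and put $U_0=0$. Call $I\subseteq\Theta$ a \emph{lower set} if it contains every ability below each of its members. We show by induction on $j$ that
\begin{equation}\label{eq:lower}
\int_I V_j\,d\pi\le\int_I U_j\,d\pi\qquad\text{for every lower set }I .
\end{equation}
This is trivial for $j=0$. For $j\ge1$ let
\[
P=\{\beta_{\psi_j}<V_{j-1}\},\qquad Q=\{\beta_{\psi_j}<U_j\}.
\]
Both $V_{j-1}$ and $U_j$ are suprema over sets of $k_j$-tests, so $P$ and $Q$ are lower sets by Lemma~\ref{lem:cross}(i). Any two lower sets are nested, which leaves two cases.

\medskip\noindent\textbf{Case 1: $I\subseteq P\cup Q$.}
On $P$ we have $V_j=V_{j-1}$. On $I\setminus P\subseteq Q$ we have $V_j=\beta_{\psi_j}<U_j$. The inductive hypothesis applies to the lower set $I\cap P$, so
\[
\int_I V_j\,d\pi\ \le\ \int_{I\cap P}U_{j-1}\,d\pi+\int_{I\setminus P}U_j\,d\pi\ \le\ \int_I U_j\,d\pi .
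\]
The last step uses $U_{j-1}\le U_j$.

\medskip\noindent\textbf{Case 2: $I\supseteq P\cup Q$.}
Outside $I$ we have $V_j\ge\beta_{\psi_j}\ge U_j$. Both $V_j$ and $U_j$ integrate to $r_j$, so \eqref{eq:lower} follows.

\medskip
Finally, $V_j-U_j$ has integral zero. By \eqref{eq:lower}, its integral over each set $\{v>t\}$ is nonnegative. Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int v\,(V_j-U_j)\,d\pi=\int_{-\infty}^{\infty}\int_{\{v>t\}}(V_j-U_j)\,d\pi\,dt\ \ge\ 0 ,
\end{equation}
as required.
\end{proof}

The rule depends on the rates but not on $v$. Write $R(r)$ for its payoff.

\begin{corollary}\label{cor:frontier}
Under any constraints on admission rates, such as a fixed class size or bounds on the gaps \eqref{eq:gap}, maximizing the College's payoff over all mechanisms is equivalent to maximizing $R$ over the permitted nondecreasing vectors $r$. The function $R$ is concave.
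\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{th:main}. For the second, take two mechanisms and form the menus $\{\lambda\varphi+(1-\lambda)\varphi':\varphi\in M_j,\ \varphi'\in M_j'\}$. These form a mechanism whose rates and payoff are the corresponding averages. Apply Theorem~\ref{th:main} to it.
\end{proof}

\remark With two types and two categories, one may track the false positive and false negative gaps separately, as in \cite{KNRV}. Given any mechanism, choose $\psi_1$ to match the admission probability of Low types in Category 1, and $\psi_2$ to match that of High types in Category 2. By Lemma~\ref{lem:cross}, this ``Declare'' rule weakly lowers all four error rates and both gaps.

\section{Equilibrium Without Commitment}\label{sec:eq}
An appealing feature of \cite{KNRV} is that the College does not have to commit to its admissions rule. We now show that the most accurate point of the frontier shares this feature.

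In the \emph{declaration game}, a student in Category $j$ chooses a track $i\le j$, possibly at random, and takes $k_i$ tests. The College sees the track and all of the scores. It may use any $k_i$-test $\varphi_i$ on track $i$. The only thing enforced is that an incomplete record is void. In an equilibrium, the students and the College best respond to one another.

Call an equilibrium \emph{full} if almost every qualified student declares her whole budget. Every track is used in a full equilibrium, so beliefs about unused tracks play no role.

\begin{theorem}\label{th:eq}
In the declaration game:
\begin{enumerate}
\item A full equilibrium exists.
\item In every full equilibrium, the admission probabilities are those of a ``Declare'' rule and the College's payoff is $\OPT$.
\item If $\mu$ has no atoms, then every equilibrium in which each track both admits and rejects a positive mass of students is full.
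\end{enumerate}
\end{theorem}
\begin{proof}
First consider any strategy profile in which every track is used by a positive mass of students, and in which the College and the unqualified students best respond. We make two claims about it.

The first claim is that each $\varphi_i$ may be taken to be a cutoff test. Let $\nu_i$ be the measure describing the abilities on track $i$. The College's payoff from this track is $\int\varphi_i(x)e^{\theta_0y}h_i(y)\,d\mu^{k_i}(x)$, where
\[
h_i(y)=\int v(\theta)\,e^{(\theta-\theta_0)y-k_iA(\theta)}\,d\nu_i(\theta).
\]
By Fubini's theorem, this integral converges absolutely for almost every score sequence. For each $\theta\neq\theta_0$, its integrand is strictly increasing in $y$. So a best response equals $1$ a.e.\ above some cutoff $c$ and $0$ a.e.\ below it. Given $y=c$, the distribution of the scores does not depend on $\theta$. We can therefore replace $\varphi_i$ on that event by its conditional mean without changing $\beta_{\varphi_i}$.

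The second claim is that $z_i=\beta_{\varphi_i}(\theta_0)$ is nondecreasing in $i$. Suppose that $i<j$ and $z_i>z_j$. By Lemma~\ref{lem:cross}(i), $\beta_{\varphi_j}<\beta_{\varphi_i}$ below $\theta_0$. Anyone who can afford track $j$ can afford track $i$, so no unqualified student chooses track $j$. Then $h_j>0$ and $z_j=1$, which contradicts $z_i>z_j$.

By Lemma~\ref{lem:cross}(i) again, the two claims imply that
\begin{equation}\label{eq:longest}
\beta_{\varphi_j}(\theta)\ge\beta_{\varphi_i}(\theta)\qquad\text{whenever }i<j\text{ and }\theta>\theta_0 .
\end{equation}

\medskip\noindent\textbf{Part 1.}
Place every qualified student on the longest track she can afford. Consider the zero-sum game in which the College chooses $(\varphi_i)$ to maximize its payoff, and an adversary assigns the unqualified students to affordable tracks, possibly at random, to minimize it. Both strategy sets are convex and weak$^*$ compact subsets of finite products of $L^\infty$ spaces. Since $v$ is integrable, the payoff is affine and weak$^*$ continuous in each strategy separately. Such a game has a saddle point, by Sion's minimax theorem \cite{Sio58}.

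At a saddle point the College best responds. Since $v<0$ below $\theta_0$, the adversary sends almost every unqualified student to a track that maximizes her admission probability. After a change on a null set, it does so for all of them. Every track is used, so \eqref{eq:longest} holds, and the qualified students also best respond.

\medskip\noindent\textbf{Part 2.}
Fix a full equilibrium. By the first claim, its admission probabilities are those of a ``Declare'' rule. Take any mechanism, with admission probabilities $U_j$. Let $\psi_j$ be a cutoff $k_j$-test with $\beta_{\psi_j}(\theta_0)=U_j(\theta_0)$. Suppose that the College deviates to $(\psi_j)$ while the students stay on their equilibrium tracks. By \eqref{eq:pivot}:
\begin{itemize}
\item A qualified student in Category $j$ is admitted with probability $\beta_{\psi_j}(\theta)\ge U_j(\theta)$.
\item An unqualified student in Category $j$, on track $i\le j$, is admitted with probability $\beta_{\psi_i}(\theta)\le U_i(\theta)\le U_j(\theta)$.
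\end{itemize}
So the deviation earns at least as much as the mechanism. The equilibrium earns at least as much as the deviation.

\medskip\noindent\textbf{Part 3.}
Here $0<z_i\le z_j<1$ for $i<j$. Suppose that equality holds in \eqref{eq:longest} for some $\theta>\theta_0$. Ties at the cutoff have probability zero, so Lemma~\ref{lem:cross}(iii) gives $\varphi_j=\varphi_i$ a.e. Up to null sets, $\varphi_j$ then does not depend on its last argument. Being symmetric, it depends on none of its arguments. As it takes only the values $0$ and $1$ a.e., this contradicts $0<z_j<1$. Hence every qualified student strictly prefers her longest track.
\end{proof}

\remark This proof uses the independence of category and ability only to ensure that each category contains a positive mass of qualified students. Under that condition, Theorem~\ref{th:eq} holds however resources and ability are correlated.

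\section{Comparisons}\label{sec:comp}

\subsection{When Equity and Accuracy Are Aligned}
In \cite{KNRV}, the more equitable of two policies is also the more accurate. We can now ask a stronger question: when is an exactly equitable mechanism the most accurate of all?

\begin{theorem}\label{th:align}
Suppose that an exactly equitable mechanism with $0<r_1<1$ has payoff $\OPT$. Then the test has exactly two possible scores, and $k=2$.
\end{theorem}
\begin{proof}
The rule given by Theorem~\ref{th:main} is also optimal. Its rates are equal, so $V_j=\beta_{\psi_1}$ for almost every ability and every $j$. Hence it is optimal to offer everyone the single test $\psi_1$.

Let $\psi$ be a cutoff $k$-test with $\beta_\psi(\theta_0)=\beta_{\psi_1}(\theta_0)$. This number lies in $(0,1)$, so the cutoff $c$ of $\psi$ is finite. Add $\psi$ to the menu of Category $m$. By \eqref{eq:pivot}, no unqualified student gains, and the payoff rises by
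\[
w_m\int_{\theta>\theta_0}v\,(\beta_\psi-\beta_{\psi_1})\,d\pi ,
\]
where the integrand is nonnegative. Optimality forces $\beta_\psi(\theta)=\beta_{\psi_1}(\theta)$ for some $\theta>\theta_0$. Write $T=X_2+\dots+X_k$. By Lemma~\ref{lem:cross}(iii), almost surely $\psi_1(X_1)=1$ when $X_1+T>c$, and $\psi_1(X_1)=0$ when $X_1+T<c$.

The sets $E_+=\{\psi_1>0\}$ and $E_-=\{\psi_1<1\}$ cover $\R$, and both have positive measure. Since $T$ is independent of $X_1$, we have $x+T\ge c$ almost surely for a.e.\ $x\in E_+$, and $x+T\le c$ almost surely for a.e.\ $x\in E_-$. In particular $T$ is bounded. So a single score has a finite essential infimum $a$ and a finite essential supremum $b>a$.

Let $x_+$ be the essential infimum of $E_+$, and $x_-$ the essential supremum of $E_-$. Then $x_++(k-1)a\ge c\ge x_-+(k-1)b$, and so
\[
b-a\ \ge\ x_+-x_-\ \ge\ (k-1)(b-a).
\]
Therefore $k=2$, $x_+=b$ and $x_-=a$. It follows that $\mu$ is concentrated on $\{a,b\}$.
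\end{proof}

\remark The exception does occur. Take the pass/fail model with $k=2$, $p<1/2$ and $\alpha w_1p\ge(1-\alpha)(1-p-w_2p)$. Let the High types of Category 2 and an equal mass of its Low types declare two tests, and let everyone else declare one. Admitting exactly those who pass their first test is then a best response on both tracks, and all students are indifferent between the tracks. By Theorem~\ref{th:eq}, the first-score outcome of \cite{KNRV} is optimal among all mechanisms in this range.

\medskip
Although exact equity is lost for $k>2$, one of the two error rates remains equal.

\begin{corollary}\label{cor:fp}
In the pass/fail model with two categories, $1-\alpha<p<1/2$ and any $k$, every full equilibrium has payoff $\OPT$ and gives both categories the same false positive rate.
\end{corollary}
\begin{proof}
The payoff is given by Theorem~\ref{th:eq}. If the false positive rates differ, then the Low types of Category 2 strictly prefer track 2. Each track then contains exactly one category, and the College's prior on it is $p$. Since $p>1-\alpha$, track 1 admits those who pass, and so admits a Low type with probability at least $1-\alpha$. Since $p<1/2$, track 2 admits only those who pass a strict majority of their tests.

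Majority vote with fair tie-breaking is the Bayes rule for a uniform prior, so its error is at most the error $1-\alpha$ of a single test. By symmetry its error is the same for both types. Track 2 thus admits a Low type with probability at most $1-\alpha$, a contradiction.
\end{proof}

Table~\ref{tab:ex} gives an example. In its ``Declare'' equilibrium, track 2 holds half as many Low types as High types. This track admits on two or more passes, and with probability $1/6$ on exactly one pass.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Equilibrium & FP, Category 2 & FN, Category 2 & Payoff\\ \hline
\textbf{Max} & $19/27$ & $1/27$ & $0.081$\\ \hline
\textbf{All}, first score only & $9/27$ & $9/27$ & $0.117$\\ \hline
\textbf{All}, also admitting fail--pass--pass & $11/27$ & $5/27$ & $0.130$\\ \hline
\textbf{Declare} & $9/27$ & $6/27$ & $0.142$\\ \hline
\end{tabular}
\caption{\label{tab:ex}False positive (FP) and false negative (FN) rates for $k=3$, $\alpha=2/3$, $p=0.45$ and $w_1=1/2$. In every row, both rates equal $9/27$ for Category 1. The first three rows are equilibria from \cite{KNRV}.}
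\end{table}

\subsection{Policies Without a Declaration}
A \emph{reporting policy} is a mechanism in which a student who stops after $n$ tests is admitted with a probability $a_n=a(X_1,\dots,X_n)$ that depends only on her scores. A student in Category $j$ chooses a stopping time $1\le\tau\le k_j$. This class contains ``Report Max'' and ``Report All'', under commitment or in any pure or mixed equilibrium. It also contains averaging, penalties for retakes, and letting students choose afterwards which scores to send.

\begin{theorem}\label{th:strict}
Suppose that scores are distributed as $N(\theta,1)$, that the support of $\pi$ is unbounded below, and that $v$ is strictly increasing. For every reporting policy with $0<r_1<r_m<1$, some ``Declare'' rule has the same admission rates and a strictly higher payoff.
\end{theorem}
\begin{proof}
Take the rule of Theorem~\ref{th:main}, and suppose that the payoffs are equal. Then for each $j$ the inner integral in \eqref{eq:layer} vanishes for almost every $t$, and by right-continuity for every $t$. Since $v$ is strictly increasing, $U_j=V_j$ holds $\pi$-almost everywhere. Let $c_j$ be the cutoff of $\psi_j$. As $0<r_1<1$, the cutoff $c_1$ is finite, and Lemma~\ref{lem:cross}(iii) gives $a_1=\one\{X_1>c_1\}$ a.e.

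Since $r_m>r_1$, there is an $n\le k$ for which the event $\{X_1<c_1,\ a_n>0\}$ has positive probability. A student in Category $m$ can stop if $X_1>c_1$ and take $n$ tests otherwise. Hence $U_m(\theta)>U_1(\theta)$ for every $\theta$.

On the other hand, $r_m<1$ implies that every $c_j>-\infty$. Let $\Phi$ be the standard normal distribution function. For all sufficiently low $\theta$ and all $j>1$,
\[
\beta_{\psi_j}(\theta)=\Phi\big(\sqrt{k_j}\,(\theta-c_j/k_j)\big)<\Phi(\theta-c_1)=\beta_{\psi_1}(\theta).
\]
So $V_m=V_1$ on a set of positive $\pi$-measure, a contradiction.
\end{proof}

How large can the loss be? For two types we determine its worst-case order.

\begin{theorem}\label{th:gap}
Suppose that there are two types, High and Low, with payoffs $1$ and $-1$.
\begin{enumerate}
\item For every test, every $p$ and every distribution of budgets up to $k$, some reporting policy has payoff at least $\OPT/\big(8\sqrt{2\log_2k+4}\big)$.
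\item For every $m\ge2$, there is a pass/fail instance with $1-\alpha<p<1/2$ and budgets $1,4,\dots,4^{m-1}=k$ in which $\OPT>0$ and every reporting policy has payoff at most $10\cdot\OPT/\sqrt{\log_2k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda_n$ be the likelihood ratio of High ($H$) to Low ($L$) after $n$ scores. Let $d_n=\E_L(\Lambda_n-1)^+$ be the total variation distance between the two distributions of $n$ scores. The sequence $d_n$ is nondecreasing and subadditive, with $d_0=0$.

\medskip\noindent\textbf{Part 1.}
Put $N_n=p\Lambda_n-(1-p)$. A Low type can copy the plan of a High type. So no mechanism earns more than $b_n=\E_L N_n^+$ per student with budget $n$. Let $\rho$ be the first time $n\ge1$ at which $N_n\ge0$. On $\{\rho\le n\}$ we have $N_n=N_\rho+p\Lambda_\rho(\Lambda_n/\Lambda_\rho-1)$, and elsewhere $N_n<0$. Hence
\begin{equation}\label{eq:bn}
b_n\le\E_L\big[(N_\rho+p\Lambda_\rho d_{n-\rho})\one\{\rho\le n\}\big].
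\end{equation}

Let $J$ be the least odd integer with $J\ge\log_2k$. Imagine that the scores continue forever, and cut those after time $\rho$ into consecutive blocks of sizes $1,2,\dots,2^{J-1}$. Let $\xi_i$ indicate that the likelihood ratio of block $i$ exceeds $1$, and put $\eta_i=(1+\xi_i-\E_L\xi_i)/2\in[0,1]$. Given the type and the scores up to $\rho$, the $\eta_i$ are independent, with
\[
\E_L\eta_i=\tfrac12,\qquad \E_H\eta_i=\tfrac12+\tfrac12d_{2^{i-1}} .
\]
Let $\Maj(t_1,\dots,t_J)$ be the probability that most of $J$ independent coins with biases $t_1,\dots,t_J$ land heads. This function is multilinear and nondecreasing. At $(\frac12,\dots,\frac12)$ it equals $\frac12$, and each of its partial derivatives equals
\[
\kappa=2^{-(J-1)}\binom{J-1}{(J-1)/2}\ \ge\ \frac1{\sqrt{2J}}\ \ge\ \frac1{\sqrt{2\log_2k+4}} .
\]
Define the policy by $a_n=0$ for $n<\rho$, and by $a_n=\E_L[\Maj(\eta_1,\dots,\eta_J)\mid X_1,\dots,X_n]$ for $n\ge\rho$.

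Fix a budget $n$. By optional stopping, a Low type who uses a stopping time $\tau\le n$ is admitted with probability $\frac12\Pr_L(\rho\le\tau)\le\frac12\Pr_L(\rho\le n)$.

A High type can wait for $\rho$ and, if $\rho\le n$, complete as many whole blocks as she can afford. Say there are $i$ of them. She then receives $\Maj(\eta_1,\dots,\eta_i,\frac12,\dots,\frac12)$. If $i\ge1$, multilinearity and monotonicity show that its conditional expectation is at least $\frac12+\frac\kappa2d_{2^{i-1}}$. Since $n-\rho<4\cdot2^{i-1}$, this is at least $\frac12+\frac\kappa8d_{n-\rho}$. The last bound also holds when $i=0$, because then $n=\rho$.

The payoff per student with budget $n$ is therefore at least
\[
\E_L\Big[\Big(\tfrac12N_\rho+\tfrac\kappa8\,p\Lambda_\rho d_{n-\rho}\Big)\one\{\rho\le n\}\Big]\ \ge\ \frac\kappa8\,b_n ,
\]
by \eqref{eq:bn} and $N_\rho\ge0$. Averaging over the categories proves Part 1.

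\medskip\noindent\textbf{Part 2.}
Let $k_j=4^{j-1}$, and choose the shares so that $W_j=w_j+\dots+w_m=2^{-(j-1)}$. Then $w_j\ge2^{-j}$ and $W_j^2k_j=1$. Take $\alpha=(1+\varepsilon)/2$ and, for now, $p=1/2$. All asymptotics are for $\varepsilon\to0$ with $m$ fixed.

We first bound $\OPT$ from below. Let $\chi_n$ be majority vote on $n$ scores with fair tie-breaking. High and Low types pass it with probabilities $(1+d_n)/2$ and $(1-d_n)/2$. On the track with $n=k_j$ sittings, offer the test $(\chi_n+d_n)/(1+d_n)$. A Low type passes each of these with probability $\frac12$, and a High type with probability $\frac12+d_n/(1+d_n)$.

Let $B_n$ be a sum of $n$ independent uniform signs. Expanding the likelihoods to first order in $\varepsilon$ gives $d_n=(1+o(1))\,\varepsilon\,\E|B_n|$. H\"older's inequality gives $\E|B_n|\ge(\E B_n^2)^{3/2}/(\E B_n^4)^{1/2}\ge\sqrt{n/3}$. Thus
\begin{equation}\label{eq:optlow}
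\OPT\ \ge\ \frac12\sum_jw_j\frac{d_{k_j}}{1+d_{k_j}}\ \ge\ (1+o(1))\,\frac{\varepsilon m}{4\sqrt3}.
\end{equation}

Now fix any reporting policy. Let $\tau_j$ be the earliest optimal stopping time of a High type with budget $k_j$. It is the first time at which $a_n$ equals her optimal value from that point on. A larger budget can only raise that value, so $\tau_1\le\dots\le\tau_m$. Put $Y_0=0$, $Y_j=a_{\tau_j}$ and $\Delta_j=Y_j-Y_{j-1}$.

For $j\ge2$, the conditional expectation of $\Delta_j$ under $H$, given the scores up to $\tau_{j-1}$, is nonnegative. Otherwise a High type in Category $j$ could improve on $\tau_j$ by sometimes stopping at $\tau_{j-1}$. So $\E_H[Y_{j-1}\Delta_j]\ge0$ for every $j$, and
\begin{equation}\label{eq:energy}
\sum_j\E_H\Delta_j^2\ \le\ \sum_j\E_H\big[Y_j^2-Y_{j-1}^2\big]\ \le\ 1 .
\end{equation}

Let $D_j=1-1/\Lambda_{\tau_j}$. Under $H$ this is a martingale with respect to the information at the times $\tau_j$. A Low type in Category $j$ can also use $\tau_j$, so
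\[
U_j(H)-U_j(L)\ \le\ \E_H[Y_jD_j]\ =\ \sum_{i\le j}\E_H[\Delta_iD_i].
\]
Since $\tau_i\le k_i$,
\[
\E_HD_i^2\ \le\ \E_H\Lambda_{k_i}^{-2}-1\ =\ \Big(\frac{1+3\varepsilon^2}{1-\varepsilon^2}\Big)^{k_i}-1\ =\ (4+o(1))\,\varepsilon^2k_i .
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, the payoff of the policy is at most
\[
\frac12\sum_iW_i\,\E_H[\Delta_iD_i]\ \le\ \frac12\Big(\sum_iW_i^2\,\E_HD_i^2\Big)^{1/2}\ \le\ (1+o(1))\,\varepsilon\sqrt m ,
\]
uniformly over policies.

Compare this with \eqref{eq:optlow}. As $4\sqrt3<7$, for small $\varepsilon$ the supremum of the payoff over reporting policies is strictly below $7\cdot\OPT/\sqrt m$. Changing $p$ does not affect the students' choices, and moves the payoff of each mechanism by at most $2|p-\frac12|$. So this strict inequality and $\OPT>0$ persist for some $p\in(1-\alpha,\frac12)$. Finally, $7/\sqrt m\le10/\sqrt{\log_2k}$.
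\end{proof}

Inequality \eqref{eq:energy} is the source of the loss. A reporting policy must serve every budget with one admission probability that evolves over time, and that probability can only move so much in total. A declaration lets the College use the whole range from $0$ to $1$ on each track.

\section{The General Case: Students Unsure of Their Ability}\label{sec:general}
So far students have known $\theta$. Suppose instead that a student privately observes $S=\theta+\sigma Z$ before testing. Here $\sigma>0$ is the same for all students, and $Z$ is a standard normal variable independent of everything else. The distribution $\pi$ remains arbitrary, subject to $\E|\theta|<\infty$.

A student in Category $j$ with signal $s$ now chooses a test $\varphi_s\in M_j$ that maximizes $\tilde\beta_\varphi(s)=\E[\varphi\mid S=s]$. We consider mechanisms in which such choices exist and are made measurably. Write $\tilde U_j(s)$ for the maximum, so that $r_j=\E\tilde U_j(S)$. Students now learn about themselves from their scores, and their plans may make use of this.

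There is a new difficulty. Two tests can give a student the same chance of admission and yet have different values to the College, because one of them is better at rejecting her when she has overrated herself. The next lemma shows that, in aggregate, the students' own optimization removes this difference.

\begin{lemma}\label{lem:env}
In any mechanism, the error in a student's signal is uncorrelated with her admission. That is, within each category $j$,
\[
\E\big[\theta\,\one\{\text{admitted}\}\big]=\E\big[S\,\one\{\text{admitted}\}\big]=\E\big[S\,\tilde U_j(S)\big].
\]
\end{lemma}
\begin{proof}
Let $g$ be the $N(0,\sigma^2)$ density, and let $f$ be the density of $S$. For $\varphi\in M_j$ put
\[
F_\varphi(s)=f(s)\tilde\beta_\varphi(s)=\int\beta_\varphi(\theta)\,g(s-\theta)\,d\pi(\theta),
\]
and let $F=\sup_{\varphi\in M_j}F_\varphi$. Each $F_\varphi$ is differentiable, with $|F_\varphi'|\le\max|g'|$. So $F$ is Lipschitz. The function $F-F_{\varphi_s}$ is nonnegative and vanishes at $s$. Hence, at every $s$ where $F$ is differentiable,
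\[
F'(s)=\frac1{\sigma^2}\int(\theta-s)\,\beta_{\varphi_s}(\theta)\,g(s-\theta)\,d\pi(\theta).
\]
The right side is integrable in $s$, and its integral is $\sigma^{-2}\,\E[(\theta-S)\one\{\text{admitted}\}]$. But $0\le F\le f$, and $f$ tends to zero at $\pm\infty$. So $\int F'(s)\,ds=0$, which gives the first equality. The second follows by conditioning on $S$.
\end{proof}

\begin{theorem}\label{th:general}
Suppose that students observe their ability with Gaussian noise as above, and let $0\le r_1\le\dots\le r_m\le1$. There is a ``Declare'' rule with these admission rates that maximizes $\E[\theta\,\one\{\text{admitted}\}]$ in every category simultaneously, among all mechanisms with these rates. In particular, it maximizes the College's payoff among these mechanisms whenever $v(\theta)=\theta-t$ for a constant $t$.
\end{theorem}
\begin{proof}
Given $S=s$, the density of the first $n$ scores with respect to $\mu^n$ is proportional to $G(y+s/\sigma^2)$, where $y$ is their total and
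\[
G(u)=\int\exp\Big(\theta u-nA(\theta)-\frac{\theta^2}{2\sigma^2}\Big)\,d\pi(\theta).
\]
The convex function $A$ is bounded below by an affine function, so $G$ is finite and positive everywhere. By H\"older's inequality, $\log G$ is convex. For $s<s'$, the likelihood ratio of $s'$ to $s$ is therefore a positive nondecreasing function of $y$.

This is all that the proof of Lemma~\ref{lem:cross}(i) requires, and that part is all that the proof of Theorem~\ref{th:main} requires. So Theorem~\ref{th:main} holds with $s$ in place of $\theta$, $\tilde\beta$ in place of $\beta$, and the distribution of $S$ in place of $\pi$. Apply it to the increasing function $s\mapsto s$. It gives a ``Declare'' rule with rates $r$ whose admission probabilities $\tilde V_j$ satisfy
\[
\E[S\,\tilde V_j(S)]\ \ge\ \E[S\,\tilde U_j(S)]
\]
for every $j$ and every mechanism with rates $r$. Now apply Lemma~\ref{lem:env} to both sides.
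\end{proof}

\remark Theorem~\ref{th:eq} is proved only for students who know their ability. However, a testing agency can stand in for commitment in both Theorem~\ref{th:main} and Theorem~\ref{th:general}, for the payoffs $v$ that they cover. Start from an equilibrium of any policy under which the College may admit whomever it likes. Its payoff is at least $\max\{0,\E v\}$, and hence so is the payoff of the ``Declare'' rule that dominates it. If the agency reports only whether a student passed this rule, then $\E[v\one\{\text{pass}\}]\ge0\ge\E[v\one\{\text{fail}\}]$. Following the report is thus a best response for the College.

\section{Discussion}
The debate over retakes has mostly concerned which scores a college should see and how it should combine them. In our model it also matters when the student decides how many scores there will be. Once she must decide in advance, averaging with a cutoff for each number of sittings is optimal at every level of equity, and all that remains is to choose the admission rates. A college could ask applicants to name their test dates beforehand and disregard all other sittings. It would then have no need to verify that it has seen every score.

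The declaration does not remove the conflict between equity and accuracy. By Theorem~\ref{th:align}, outside one special case and the trivial outcomes, the most accurate mechanism favors students with more resources. Corollary~\ref{cor:frontier} gives the exact price of limiting that advantage.

These conclusions rest on students knowing their budgets in advance, on sittings being free within the budget, and on ability not changing between sittings. The frontier result also needs resources to be independent of ability. Finding the frontier when preparation is costly, as in \cite{LSZ26}, or when several colleges compete for the same students, remains open.

\begin{thebibliography}{KNRV21}

\bibitem[BDL26]{BDL26} E.~Ben-Porath, E.~Dekel, and B.~L. Lipman. Mechanism design for acquisition of/stochastic evidence. \emph{Theoretical Economics}, 21:99--131, 2026.

\bibitem[DFK23]{DFK23} W.~Dessein, A.~Frankel, and N.~Kartik. Test-optional admissions. arXiv:2304.07551, 2023.

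\bibitem[Efr11]{Efr11} B.~Efron. Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association}, 106:1602--1614, 2011.

\bibitem[GL26]{GL26} T.~Gan and Y.~Li. Screening for choice sets. arXiv:2601.15580, 2026.

\bibitem[GLM20]{GLM20} N.~Garg, H.~Li, and F.~Monachou. Dropping standardized testing for admissions trades off information and access. arXiv:2010.04396, 2020.

\bibitem[GR04]{GR04} J.~Glazer and A.~Rubinstein. On optimal rules of persuasion. \emph{Econometrica}, 72:1715--1736, 2004.

\bibitem[Han22]{Han22} N.~Hancart. Designing the optimal menu of tests. Working paper, November 2022.

\bibitem[HKP17]{HKP17} S.~Hart, I.~Kremer, and M.~Perry. Evidence games: Truth and commitment. \emph{American Economic Review}, 107:690--713, 2017.

\bibitem[HPS16]{HPS16} M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{Advances in Neural Information Processing Systems}, 2016.

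\bibitem[KNRV21]{KNRV} S.~Kannan, M.~Niu, A.~Roth, and R.~Vohra. Best vs.\ all: Equity and accuracy of standardized test score reporting. arXiv:2102.07809, 2021.

\bibitem[KR56]{KR56} S.~Karlin and H.~Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Annals of Mathematical Statistics}, 27:272--299, 1956.

\bibitem[KS22]{KS22} M.~Kasy and J.~Spiess. Optimal pre-analysis plans: Statistical decisions subject to implementability. Working paper, first version 2022.

\bibitem[LG21]{LG21} Z.~Liu and N.~Garg. Test-optional policies: Overcoming strategic behavior and informational gaps. arXiv:2107.08922, 2021.

\bibitem[LSZ26]{LSZ26} C.~Ling, D.~Sen, and J.~Ziani. Effort matters in score-based admissions: How retaking and aggregation shape test scores. arXiv:2607.25974, 2026.

\bibitem[MS02]{MS02} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70:583--601, 2002.

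\bibitem[MS04]{MS04} H.-H. M\"uller and H.~Sch\"afer. A general statistical principle for changing a design any time during the course of a trial. \emph{Statistics in Medicine}, 23:2497--2508, 2004.

\bibitem[Sio58]{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[VC03]{VC03} J.~L. Vigdor and C.~T. Clotfelter. Retaking the SAT. \emph{Journal of Human Resources}, 38:1--33, 2003.

\end{thebibliography}

\end{document}
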